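\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{strategy}{Strategy}
\newtheorem{definition}{Definition}

\begin{document}
\title{Negotiation with Ordinal Preferences and Arbitrary Offer Schedules: Linear Time for Two Parties, PSPACE-Complete for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents that can only rank a finite set of outcomes may negotiate by making offers, where each rejected offer is discarded. For two fully informed parties that alternate and have strict preferences, Erlich, Hazon and Kraus gave strategies that form a subgame perfect equilibrium (SPE) and take linear time per decision. They left the multi-party case open. We keep full information and allow any schedule of proposers that is fixed in advance. For two parties, whose preferences may have ties, we give explicit SPE strategies, characterize the set of all results of pure SPEs, and compute this set in linear time. If the parties alternate, our strategies take linear time for the entire negotiation, regardless of deviations. We then consider more parties, where an offer passes if all parties other than the proposer accept it. When the schedule is part of the input, determining the SPE result is PSPACE-complete for every fixed number of parties from three on, even with strict preferences.
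\end{abstract}

\section{Introduction}
Many joint decisions amount to choosing one item from a finite list, and the people involved can often rank the items more reliably than they can score them. A natural protocol for this situation is Anbarci's \textit{Voting by Alternating Offers and Vetoes} (VAOV)~\cite{anbarci93}. Two parties take turns offering one of $m$ outcomes. An accepted offer ends the negotiation, a rejected offer is discarded, and if a single outcome is left then it is adopted.

The main theorem of Erlich, Hazon and Kraus~\cite{erlich18} gives strategies that form a subgame perfect equilibrium (SPE) of this protocol under full information. Each decision can be computed in $O(m)$ time. The theorem rests on three assumptions: the offers alternate, the preferences have no ties, and there are two parties. In this paper we ask what happens without them.

We first show that the first two assumptions can be dropped together. The equilibrium is described by a procedure that we call \textit{reverse concession}. Each party starts with her best outcome. The schedule of proposers is then read from its end to its beginning, and whenever a party's name appears she concedes her next best outcome. The first outcome that both parties have reached is the SPE result. With ties there may be several SPE results, and an indifferent party may let her choice depend on the history. We prove that this freedom produces nothing new: the results of pure SPEs are exactly those obtained by breaking the ties once and running reverse concession.

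We then turn to the multi-party setting, which is posed as future work in~\cite{erlich18}. We extend the protocol by requiring that an offer be accepted by all parties other than the proposer. We prove that, unless $\mathrm{P}=\mathrm{PSPACE}$, our two-party theorem has no efficient analogue for three parties. The difficulty comes from the fact that an offer binds its proposer, so she cannot discard an outcome that everyone else would accept. If she may vote against her own offer, then with strict preferences the game has the same result as classical voting by veto, and it is easy for any number of parties.

In summary, we make three contributions, all under full information.
\begin{enumerate}
\item For two parties, any schedule, and preferences with ties, we give SPE strategies and characterize all results of pure SPEs (Theorem~\ref{thm:main}).
\item We compute this set of results in $O(m)$ time. For two alternating parties, we compute all the decisions along any play in $O(m)$ time \textit{in total} (Theorem~\ref{thm:time}). Recomputing the strategies of~\cite{erlich18} after every deviation gives a bound of $O(m^2)$.
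\item For every fixed number $n\geq 3$ of parties with strict preferences, we prove that determining the SPE result is PSPACE-complete (Theorem~\ref{thm:hard}). Here the schedule is part of the input. We do not settle the special case of a cyclic schedule.
\end{enumerate}

\section{Related Work}
Bargaining by alternating offers is usually studied in the model of Rubinstein~\cite{rubinstein82}. The works closest to ours are those on its finite, ordinal relative, VAOV. Anbarci introduced the protocol~\cite{anbarci93}, and later characterized its SPE results in terms of the parties' rankings~\cite{anbarci06}. Erlich et al.~\cite{erlich18} reduced the time needed to find a SPE action from quadratic to linear. They also showed that the SPE result is selected by the \textit{Rational Compromise} ($RC$) rule~\cite{kibris07}, a form of fallback bargaining~\cite{brams01}. The journal version~\cite{hazon24} adds a study with human negotiators. All of these works consider two parties that alternate. Our strategies borrow two ideas from~\cite{erlich18}: the proposer first uses up outcomes that both parties rank low, and the responder compares the offer with a simulated continuation. Our equilibrium proof is different. Reverse concession can be seen as fallback bargaining in which the schedule sets the pace of each party. Other two-party mechanisms that implement compromises, using shortlists or menus, were given by Barber\`a and Coelho~\cite{barbera22} and by Echenique and N\'u\~nez~\cite{echenique26}.

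Solving a sequential game by reversing the order of moves is an old idea. Kohler and Chandrasekaran~\cite{kohler71} used it for two agents that pick items. In voting by veto, where voters eliminate outcomes in turn, the strategic result is that of sincere elimination in the reverse order; see Moulin~\cite{moulin83} and Pavloff et al.~\cite{pavloff22}. That game has no acceptance decisions, and it differs from VAOV already for two parties~\cite{anbarci06}. Our Theorem~\ref{thm:ratify} is a short adaptation of this classical result.

Computing a SPE is known to be PSPACE-hard in several other models. Examples are sequential allocation with many agents~\cite{kalinowski13} or with submodular utilities~\cite{goldberg26}, sequential matching~\cite{kawase18}, and sequential plurality voting with restricted ballots~\cite{elkind26}. We also reduce from quantified Boolean formulas, but in our case the formula has to be encoded in just three rankings and a schedule. We are not aware of an earlier hardness result for negotiation by offers and vetoes.

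\section{The Negotiation Protocol}
There are $n\geq 2$ parties $p^1,\dots,p^n$ and a set $O$ of $m$ outcomes. Party $p^k$ has a complete and transitive preference relation $\succeq_k$ on $O$, with strict part $\succ_k$ and indifference $\sim_k$. The preferences are \textit{strict} if no party is indifferent between two distinct outcomes. They are given as sorted lists of indifference classes.

A \textit{schedule} is a function $\pi:\{2,\dots,m\}\to\{1,\dots,n\}$, where $p^{\pi(s)}$ is the proposer when $s$ outcomes are available. Thus $\pi(m)$ determines the first proposer and $\pi(2)$ the last one. Let $S$ be the set of available outcomes; initially $S=O$. If $|S|=1$, its element is the result. Otherwise, the proposer offers some $o\in S$, and the other parties, the \textit{responders}, answer publicly one at a time in a fixed order. If all of them accept, the result is $o$. If not, the negotiation continues with $S-o=S\setminus\{o\}$. VAOV is the case where $n=2$ and $\pi$ alternates.

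The preferences and the schedule are common knowledge. Strategies are pure and may depend on the entire history. We write $E(S)$ for the set of SPE results of the game that starts with the available set $S$. It is nonempty, since the game is finite and has perfect information. We first record what backward induction gives for strict preferences.

\begin{lemma}\label{lem:rec}
If the preferences are strict, then $E(S)$ consists of a single outcome $F(S)$. If $|S|\geq2$, then in every SPE an offer $o$ leads to $o$ if all responders prefer $o$ to $F(S-o)$, and to $F(S-o)$ otherwise. Among the outcomes to which the offers lead, $F(S)$ is the best for the proposer.
\end{lemma}
\begin{proof}
We use induction on $|S|$; the case $|S|=1$ is trivial. After the offer $o$, the result is $o$ or $F(S-o)$. A responder who prefers $F(S-o)$ can obtain it by rejecting, so in that case the result cannot be $o$. If all responders prefer $o$ then, going backward from the last responder, each accepts whenever all her predecessors did. The proposer chooses an offer that leads to the best of these results, and this result is unique.
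\end{proof}

\section{Two Parties}
In this section $n=2$. We write $p^i$ for the current proposer and $p^j$ for the responder. When the roles do not matter, we call the two parties $p^k$ and $p^\ell$. For a \textit{level} $r\in\{1,\dots,m\}$, let
\[
c_k(r)=1+|\{s: 2\leq s\leq r,\ \pi(s)=k\}|.
\]
That is, $p^k$ makes $c_k(r)-1$ of the last $r-1$ offers in the schedule. Note that
\begin{equation}\label{eq:sum}
c_1(r)+c_2(r)=r+1.
\end{equation}
A \textit{tie-breaking} is a pair of strict orders that refine $\succeq_1$ and $\succeq_2$.

\begin{definition}[Reverse concession]
Fix a tie-breaking. For $1\leq r\leq|S|$, let $T_k(S,r)$ consist of the $c_k(r)$ best outcomes of $S$ in the tie-broken order of $p^k$. The \emph{meeting level} $\rho(S)$ is the least $r$ for which $T_1(S,r)\cap T_2(S,r)\neq\emptyset$.
\end{definition}

\begin{lemma}\label{lem:meet}
The meeting level exists. At this level the two sets have exactly one common outcome, denoted by $f(S)$, and their union has $\rho(S)$ outcomes. If $T_1(S,r)\cap T_2(S,r)=\{x\}$ for some $r$, then $x=f(S)$.
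\end{lemma}
\begin{proof}
At level $1$ the intersection has at most one element, and at level $|S|$ it is nonempty by~\eqref{eq:sum}. Raising the level by one adds one outcome to one of the sets. Hence the intersections are nested and grow by at most one element at a time. The size of the union follows from~\eqref{eq:sum}.
\end{proof}

We can now state the strategies. Both use the same fixed tie-breaking.

\begin{strategy}[\textsc{Offering Strategy}]\label{str:offer}
Given the available set $S$, let $T_k=T_k(S,\rho(S))$. \textbf{If} $T_1\cup T_2\neq S$ \textbf{then} offer any outcome of $S\setminus(T_1\cup T_2)$, \textbf{else} offer any outcome of $T_i\setminus\{f(S)\}$.
\end{strategy}

\begin{strategy}[\textsc{Response Strategy}]\label{str:resp}
Given the available set $S$ and an offer $o$, \textbf{if} $o$ is above $f(S-o)$ in the tie-broken order of $p^j$ \textbf{then} accept, \textbf{else} reject.
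\end{strategy}

The following examples show the effects of the schedule and of ties.

\begin{example}
Let the preferences be
\[
o_1\succ_1 o_2\succ_1 o_3\succ_1 o_4\succ_1 o_5,\qquad
o_4\succ_2 o_3\succ_2 o_2\succ_2 o_1\succ_2 o_5,
\]
and let the proposers, in order of time, be $p^1,p^1,p^2,p^2$. At levels $1,2,3,4$ the pair $(c_1,c_2)$ equals $(1,1),(1,2),(1,3),(2,3)$. The sets first meet at level $4$, where they are $\{o_1,o_2\}$ and $\{o_4,o_3,o_2\}$. Under our strategies $p^1$ offers $o_5$ and $o_1$, and then $p^2$ offers $o_4$ and $o_3$ in some order. All four are rejected, and the result is $o_2$. With the order $p^2,p^2,p^1,p^1$ the result is $o_3$, although each party still makes two offers.
\end{example}

\begin{example}
Let $o_1\succ_1o_2\succ_1o_3$ and $o_2\succ_2o_1\sim_2o_3$, and let the proposers be $p^1,p^2$. If the tie is broken in favor of $o_1$, the sets meet at level $2$ and the result is $o_1$. If it is broken in favor of $o_3$, they meet at level $3$ and the result is $o_2$. Neither party is indifferent between these two results.
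\end{example}

We begin the analysis by checking that the prescribed offer is rejected and does not change $f$.

\begin{lemma}\label{lem:offer}
If $|S|\geq2$, then Strategy~\ref{str:offer} is well defined. Every offer $o$ that it allows satisfies $f(S-o)=f(S)$ and is rejected by Strategy~\ref{str:resp}.
\end{lemma}
\begin{proof}
Let $r=\rho(S)$ and $x=f(S)$. If $T_1\cup T_2\neq S$, then $r<|S|$, and $T_1,T_2$ are also the sets of level $r$ in $S-o$. Otherwise $r=|S|$, so $\pi(r)=i$ and $|T_i|=c_i(r)\geq2$. Thus an offer $o\in T_i\setminus\{x\}$ exists, and $T_i-o$ and $T_j$ are the sets of level $r-1$ in $S-o$. In both cases $f(S-o)=x$ by Lemma~\ref{lem:meet}. Since $x\in T_j$ and $o\notin T_j$, the offer is rejected.
\end{proof}

To control all equilibria we need a notion that does not refer to a tie-breaking. A set $G\subseteq S$ is an \textit{upper set} of $p^k$ in $S$ if it contains every outcome of $S$ that is at least as good for $p^k$ as some member of $G$.

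\begin{definition}\label{def:insist}
Party $p^k$ can \emph{insist} on an upper set $G$ of hers in $S$ if there are $g\in G$ and a level $r\leq|S|$ such that
\[
c_k(r)\leq|G|\quad\text{and}\quad |H|<c_\ell(r),\quad\text{where } H=\{o\in S\setminus G: o\succeq_\ell g\}.
\]
We call $(g,r)$ a \emph{witness}. Let $U_k(S)$ be the smallest set on which $p^k$ can insist in $S$.
\end{definition}

The set $U_k(S)$ is well defined, since the upper sets of $p^k$ form a chain and she can insist on $S$ with $r=1$. Intuitively, a witness says that $p^\ell$ must concede a member of $G$ before $p^k$ has to concede anything outside $G$. The next lemma is the heart of the analysis.

\begin{lemma}\label{lem:insist}
If $p^k$ can insist on $G$ in $S$, then $E(S)\subseteq G$.
\end{lemma}
\begin{proof}
We use induction on $s=|S|$, for both parties simultaneously. If $s=1$ then $G=S$. Let $s\geq2$, fix a SPE, and let $(g,r)$ and $H$ be as in Definition~\ref{def:insist}. Since $G$ is an upper set, whenever $p^k$ has an action that leads to a result in $G$, her equilibrium action also does.

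Suppose first that $p^\ell$ is the proposer, and let $o$ be her offer. If $o\in G$, then $p^k$ can accept it. If $o\notin G$, we claim that $p^k$ can insist on $G$ in $S-o$, so that by induction rejecting leads to $G$. If $r<s$, the same witness works. If $r=s$, then $c_k(s-1)=c_k(s)\leq|G|$, and by~\eqref{eq:sum}
\[
|H\setminus\{o\}|\leq s-1-|G|\leq s-1-c_k(s-1)=c_\ell(s-1)-1.
\]
Thus $(g,s-1)$ is a witness.

Now suppose that $p^k$ is the proposer. Replace $r$ by the least level with $c_\ell(r)>|H|$. It is still true that $c_k(r)\leq|G|$, and now $c_\ell(r)=|H|+1$. Moreover $r<s$, because $c_\ell(s)=c_\ell(s-1)$. There are two cases.

If $|G|>c_k(r)$, let $p^k$ offer some $o\in G\setminus\{g\}$. She can insist on $G-o$ in $S-o$ with the witness $(g,r)$. Hence the result is in $G$ whether or not the offer is accepted.

If $|G|=c_k(r)$, then $|G\cup H|=r<s$ by~\eqref{eq:sum}. Let $p^k$ offer some $o\in S\setminus(G\cup H)$, and note that $g\succ_\ell o$. She can still insist on $G$ in $S-o$. We claim that $p^\ell$ can insist on
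\[
G'=\{o'\in S-o: o'\succeq_\ell g\}
\]
in $S-o$, with the same witness. Indeed, $G'\supseteq H\cup\{g\}$, so $|G'|\geq c_\ell(r)$. Also, every available outcome outside $G'$ that is at least as good as $g$ for $p^k$ lies in $G\setminus\{g\}$, so there are fewer than $c_k(r)$ such outcomes. By induction, $E(S-o)\subseteq G\cap G'$. Therefore $p^\ell$ strictly prefers rejecting $o$ to accepting it, and the result is in $G$.
\end{proof}

Conversely, an outcome that Lemma~\ref{lem:insist} does not exclude can be obtained by reverse concession.

\begin{lemma}\label{lem:ties}
If $x\in U_1(S)\cap U_2(S)$, then $f(S)=x$ for some tie-breaking.
\end{lemma}
\begin{proof}
Let $s=|S|$ and $G_k=\{o\in S:o\succ_kx\}$. This is an upper set that is strictly contained in $U_k(S)$, so $p^k$ cannot insist on it. It follows that $c_k(s)>|G_k|$. Otherwise $G_k\neq\emptyset$ and $|S\setminus G_k|\leq s-c_k(s)<c_\ell(s)$, so any member of $G_k$ would give a witness at level $s$.

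Let $r$ be the least level at which $c_k(r)>|G_k|$ holds for both parties. If $r=1$, then $x$ is a best outcome of $S$ for both, and we break the ties in its favor. Otherwise, let $k=\pi(r)$. Only $c_k$ changes between levels $r-1$ and $r$, so
\[
|G_k|=c_k(r-1)=c_k(r)-1,\qquad c_\ell(r-1)=c_\ell(r).
\]
Let $g$ be a member of $G_k$ that is best for $p^\ell$, and let $H=\{o\in S\setminus G_k:o\succeq_\ell g\}$. Since $(g,r-1)$ is not a witness, $|H|\geq c_\ell(r)$.

In both orders, put $x$ first in its indifference class. In the order of $p^\ell$, also put the members of $G_k$ last in their classes. Then $T_k(S,r)=G_k\cup\{x\}$. The set $T_\ell(S,r)$ contains $x$, because $|G_\ell|<c_\ell(r)$. It is disjoint from $G_k$, because all of $H$ precedes all of $G_k$. By Lemma~\ref{lem:meet}, $f(S)=x$.
\end{proof}

We are ready for the main theorem on two parties.

\begin{theorem}\label{thm:main}
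Consider two parties, any schedule, and preferences that may have ties.
\begin{enumerate}
\item For every tie-breaking, Strategies~\ref{str:offer} and~\ref{str:resp} form a SPE. Its result from any available set $S$ is $f(S)$.
\item For every nonempty $S\subseteq O$ we have $E(S)=U_1(S)\cap U_2(S)$. This is exactly the set of values that $f(S)$ takes over all tie-breakings.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider first the game in which the tie-broken orders are the true preferences. Let $r=\rho(S)$ and $x=f(S)$. Each party $p^k$ can insist on $T_k(S,r)$ with the witness $(x,r)$, since the corresponding set $H$ is contained in $T_\ell(S,r)\setminus\{x\}$. By Lemma~\ref{lem:insist}, $F(S)=f(S)$ for every $S$.

By Lemma~\ref{lem:offer}, following the strategies from any set $S$ yields $f(S)$. Hence Strategy~\ref{str:resp} always selects the better of the offer and the continuation. The prescribed offer yields $F(S)$, and by Lemma~\ref{lem:rec} no offer yields more for the proposer. Thus no one-step deviation is profitable, and since the game is finite the strategies form a SPE. A deviation that is profitable under the original preferences is also profitable under the tie-broken ones. This proves the first part.

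For the second part, every value of $f(S)$ lies in $E(S)$ by the first part. Lemma~\ref{lem:insist} gives $E(S)\subseteq U_1(S)\cap U_2(S)$, and by Lemma~\ref{lem:ties} every member of this intersection is a value of $f(S)$.
\end{proof}

We now bound the running time, in the usual unit-cost model.

\begin{theorem}\label{thm:time}
For two parties and any schedule, $E(O)$ can be computed in $O(m)$ time, and so can any single decision of Strategies~\ref{str:offer} and~\ref{str:resp}. If no party makes more than $\kappa$ consecutive offers, then all the decisions along an arbitrary play can be computed online in $O(\kappa m)$ total time. In particular, the total time for VAOV is $O(m)$.
\end{theorem}
\begin{proof}
To find $U_k(O)$, add the indifference classes of $p^k$ to $G$ one at a time, from the best. For each $G$ it suffices to test one pair $(g,r)$, where $g$ is a member of $G$ that is best for $p^\ell$, and $r$ is the largest level with $c_k(r)\leq|G|$. Here $|H|$ equals $|\{o\in O:o\succeq_\ell g\}|$ minus the number of members of $G$ that are tied with $g$ for $p^\ell$. The first number and $r$ are read from tables built in $O(m)$ time. The second number and $g$ are updated in constant time per added outcome. Thus $E(O)=U_1(O)\cap U_2(O)$ is found in $O(m)$ time.

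For the strategies, keep each tie-broken order on $S$ as a doubly linked list, with a pointer to the end of $T_k(S,r)$ for a current level $r$. Also keep membership flags, a linked list of the outcomes that are in both sets, and one of the outcomes that are in neither. Changing the level by one takes constant time. So does deleting an outcome and restoring the sizes of the two sets. Raising the level from $1$ therefore finds $\rho(S)$, $f(S)$ and an offer in $O(m)$ time. A response needs the same computation for $S-o$.

For the total bound, we claim that $\rho(S-o)\geq\rho(S)-\kappa-1$. Let $r'=\rho(S-o)$. The claim is clear if $r'+\kappa+1>|S|$. Otherwise, both parties appear among any $\kappa+1$ consecutive proposers, so the position of $f(S-o)$ in the order of $p^k$ on $S$ is at most $c_k(r')+1\leq c_k(r'+\kappa+1)$. Hence the sets of level $r'+\kappa+1$ in $S$ intersect, and the claim follows.

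When $o$ is offered, lower the level to $\max\{1,\rho(S)-\kappa-1\}$, delete $o$, and raise the level until the sets meet. This gives the response to $o$ and prepares the next round. Over the whole play the level is lowered at most $(\kappa+1)m$ times. It never exceeds $m$, so it is raised at most $(\kappa+2)m$ times.
\end{proof}

\subsection{Properties}
Several properties of the protocol follow quickly from Theorem~\ref{thm:main}. For strict preferences, the set $RC$ is the intersection of the two parties' lists of their $v$ best outcomes, for the least $v$ that makes it nonempty. The third item below recovers the connection to $RC$ that was shown in~\cite{erlich18}.

\begin{corollary}
For two parties, the following hold.
\begin{enumerate}
\item No outcome is strictly better for both parties than a SPE result.
\item With strict preferences, reassigning some of the offers of $p^k$ to $p^\ell$ never makes the SPE result worse for $p^k$.
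\item With strict preferences and alternating offers, $f(O)\in RC$. If $|RC|=2$, then $f(O)$ is the member preferred by the responder to the last scheduled offer.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $x=f(O)$ and $T_k=T_k(O,\rho(O))$.
\begin{enumerate}
\item Every SPE result equals $x$ for some tie-breaking. An outcome that is strictly better for both parties would lie in $T_1\cap T_2=\{x\}$.
\item The change can only decrease $c_k$ and increase $c_\ell$. Hence $p^k$ can still insist on $T_k$, and the new result $x'$ lies in $T_k$. If $x'\neq x$ then $x'\notin T_\ell$, so $x\succ_\ell x'$. By the first item, $x'\succ_kx$.
\item At levels up to $2v-1$ both sets have at most $v$ outcomes. They meet at level $2v-1$ if this level is at most $m$, so in any case $\rho(O)\leq2v-1$ and $x\in RC$. If $|RC|=2$, then the $v$-th outcome of each party is among the $v-1$ best of the other. The sets therefore meet at level $2v-2$, in the $v$-th outcome of $p^{\pi(2)}$. This is the member of $RC$ that the other party prefers.\qedhere
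\end{enumerate}
\end{proof}

\section{Three or More Parties}
From now on the preferences are strict, so the SPE result $F(O)$ is unique. We study the following problem.

\begin{definition}
In \textsc{$n$-Party SPE Result} we are given $n$ strict orders on $O$, a schedule, a party $p^k$ and an outcome $o^*$. The question is whether $F(O)\succeq_ko^*$.
\end{definition}

We prove hardness in three steps. We first solve the negotiation in which one party makes all the offers. We then use such a party as a referee in a game between two other parties. Finally, we show that this game can evaluate quantified Boolean formulas.

\begin{lemma}\label{lem:tail}
Suppose that, starting from $S$, all the offers are made by $p^k$. Say that $o'$ \emph{dominates} $o$ if all the other parties prefer $o'$ to $o$. Then $F(S)$ is the best outcome for $p^k$ among those that are undominated in $S$.
\end{lemma}
\begin{proof}
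We use induction on $|S|$; the case $|S|=1$ is trivial. Consider an offer $o$, and let $z=F(S-o)$, which is undominated in $S-o$. If $o$ does not dominate $z$, the offer leads to $z$, and $z$ is undominated in $S$. If $o$ dominates $z$, the offer leads to $o$. Then $o$ is undominated in $S$, since an outcome that dominates it would dominate $z$. Thus every offer leads to an undominated outcome.

Let $y$ be the best undominated outcome for $p^k$. If $S$ has a dominated outcome, let $o$ be one; by transitivity, deleting it does not change the set of undominated outcomes. Otherwise, let $o$ be any outcome other than $y$. In both cases $F(S-o)=y$ and $o$ does not dominate $y$, so the offer $o$ leads to $y$.
\end{proof}

\begin{definition}[Uncovering game]
There are two players, Left and Right, and finitely many \emph{points} on a line, with a strict \emph{priority} order. A nonempty initial segment of the points belongs to Left, and the nonempty remainder belongs to Right. There are finitely many \emph{tokens}, each of which \emph{covers} a nonempty interval of points, and some point is covered by no token. The players move according to an explicitly listed sequence of turns. In her turn, a player removes one token or passes. A point is \emph{exposed} if no remaining token covers it. After the last turn, the owner of the exposed point of highest priority wins.
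\end{definition}

\begin{lemma}\label{lem:embed}
For every fixed $n\geq3$, deciding whether Right has a winning strategy in an uncovering game reduces in polynomial time to \textsc{$n$-Party SPE Result}.
\end{lemma}
\begin{proof}
Suppose that the game has $N$ turns. Replace each point by $N+1$ consecutive \textit{copies} on the line, which have the same owner as the point. The outcomes are the copies and the tokens. The preferences are as follows, where unspecified comparisons are arbitrary.
\begin{itemize}
\item Party $p^1$, who plays Left, ranks the copies from left to right, with the leftmost best. She ranks each token above the copies of the leftmost point that it covers, and below all the copies further left.
\item Party $p^2$, who plays Right, ranks the copies in the opposite order. She ranks each token above the copies of the rightmost point that it covers, and below all the copies further right.
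\item Party $p^3$ ranks the copies by the priority of their points, and ranks all the tokens below all the copies.
\item Every additional party has the order of $p^1$.
\end{itemize}
The first $N$ offers are made by $p^1$ and $p^2$, following the sequence of turns. All the remaining offers are made by $p^3$.

A set $S$ that is reached after at most $N$ rejections defines a position of the uncovering game, given by the tokens in $S$ and the remaining turns. Every point still has a copy in $S$. We claim that $F(S)$ is a copy that belongs to the player who has a winning strategy in this position. We use induction on the number of remaining turns.

If no turns remain, Lemma~\ref{lem:tail} applies with $p^3$ as the proposer. No copy dominates another copy, and a token dominates a copy exactly when it covers its point. Hence the undominated copies are those of the exposed points. There is at least one, so $F(S)$ is a copy of the exposed point of highest priority.

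Now suppose that a turn remains. The set $S-o$ represents the removal of $o$ if $o$ is a token, and a pass if $o$ is a copy. By induction $F(S-o)$ is always a copy, and $p^3$ prefers it to any token. Thus no token is accepted, and every offer leads to a copy. Note also that each of $p^1$ and $p^2$ prefers all her own copies to all those of her opponent.

If the proposer has a winning removal, she can offer that token, which leads to one of her copies. If passing wins, she can offer one of her own copies, which leads to one of her copies whether or not it is accepted. In both cases $F(S)$ is hers. If she has no winning move, then every $F(S-o)$ belongs to her opponent. The opponent is a responder, so none of the proposer's copies is accepted, and $F(S)$ belongs to the opponent. This proves the claim.

Let $o^*$ be the leftmost copy that belongs to Right. Then Right has a winning strategy if and only if $F(O)\succeq_2o^*$.
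\end{proof}

\subsection{Encoding a Formula}
It is PSPACE-complete to decide whether a formula
\[
\Phi=Q_1z_1\cdots Q_\nu z_\nu\ (C_1\wedge\dots\wedge C_\mu)
\]
is true, where each $Q_t$ is $\exists$ or $\forall$ and each $C_h$ is a clause~\cite{stockmeyer73}. We view a clause as a set of literals, and write $z_t^1=z_t$ and $z_t^0=\neg z_t$. We may assume that $\{z_t^0,z_t^1\}$ is one of the clauses for every $t$. Let
\[
w=\nu(\mu+1),\qquad \beta=(2\nu+1)w.
\]

The idea of the construction is as follows. Left has exactly enough turns to expose one of several targets. In stage $t$ she threatens one of two targets, and Right must react by committing to a literal of $z_t$. At the end, Left may attack a clause. Some tokens are shared between the two sides, so an attack also helps Right to expose a reply. She can complete the reply only if she has committed to a literal of that clause. A trap stops her from removing shared tokens ahead of time.

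\paragraph{Points.} The points of Left are, from left to right,
\[
a_1^0,\dots,a_\nu^0,\ \ e_1,\dots,e_\mu,\ \ e_{\mu+1},\ \ a_\nu^1,\dots,a_1^1 .
\]
We call $e_{\mu+1}$ the \textit{trap}, and all the others \textit{targets}. Each target $x$ has a \textit{height} $\lambda(x)$, a \textit{stage} $\sigma(x)$, and a set of literals $A(x)$:
\[
\begin{array}{c|c|c|l}
x&\lambda(x)&\sigma(x)&A(x)\\\hline
a_t^b&b(\mu+1)&t&\{z_t^b\}\text{ if }Q_t=\forall,\quad\{z_t^0,z_t^1\}\text{ if }Q_t=\exists\\
e_h\ (h\leq\mu)&h&\nu&C_h
\end{array}
\]
Right has a point $q(x,u)$, called a \textit{reply}, for every target $x$ and every $u\in A(x)$. Replies with the same literal are placed consecutively. After them comes one more point of Right, the \textit{default}, which no token covers.

\paragraph{Priorities.} The trap has the highest priority and the default has the lowest. Among targets, a greater height gives a higher priority, and for equal heights an earlier stage gives a higher priority. The replies $q(x,\cdot)$ come immediately above $x$, in any order.

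\paragraph{Tokens.} There are four kinds.
\begin{enumerate}
\item \textit{Shared tokens.} For each $h\in\{1,\dots,\mu+1\}$, there are $\nu$ tokens that cover the interval from $e_h$ to the last reply. A target $x$ is covered by $\nu\lambda(x)$ shared tokens. The trap and every reply are covered by all $w$ of them.
\item \textit{Branch tokens.} For each $t$ and $b\in\{0,1\}$, there is a set $D_t^b$ of $w$ tokens that cover $a_t^b$ and all the points strictly between $a_t^0$ and $a_t^1$. Thus $a_t^b$ is covered by $(2t-1)w$ branch tokens, and each of $e_1,\dots,e_{\mu+1}$ by all $2\nu w$ of them.
\item \textit{Literal tokens.} For each literal $u$, one token covers exactly the replies $q(\cdot,u)$.
\item \textit{Private tokens.} Each of these covers a single point. A reply $q(x,u)$ has $\nu\lambda(x)+\nu-\sigma(x)$ of them. A target has as many as are needed for it to be covered by exactly $\beta$ tokens; by the counts above, this number is positive. The trap has one, so it is covered by $\beta+1$ tokens.
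\end{enumerate}
The total number of tokens that cover $q(x,u)$ is therefore
\begin{equation}\label{eq:reply}
w+1+\nu\lambda(x)+\nu-\sigma(x).
\end{equation}

\paragraph{Turns.} There are $\nu$ stages. Each consists of $w$ turns of Left, one turn of Right (her \textit{stage turn}), and $w$ more turns of Left. After the stages Left has $w$ turns, and finally Right has $w$ turns. In total, Left has $\beta$ turns and Right has $\nu+w$.

\medskip
This game can be built in polynomial time. Call a point of Left \textit{live} if every turn of Left so far has removed a token that covers it. A point that stops being live never becomes live again.

\begin{lemma}\label{lem:true}
If $\Phi$ is true, then Right has a winning strategy.
\end{lemma}
\begin{proof}
At Right's turn in stage $t$, Left has had $(2t-1)w$ turns. Two facts hold at this moment.
\begin{enumerate}
\item[(i)] The targets $a_t^0$ and $a_t^1$ are not both live, since only $(2t-2)w$ tokens cover both.
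\item[(ii)] If a target $a_{t'}^b$ with $t'<t$ is live, then no other target is live. Indeed, it is covered by at most $2t'w<(2t-1)w$ tokens that are not private.
\end{enumerate}

Right plays her stage turns as follows. As long as no target of an earlier stage is live, in stage $t$ she chooses a literal $u_t$ of $z_t$ and removes its literal token. If $Q_t=\exists$, she chooses $u_t$ by a winning existential strategy for $\Phi$, given that $u_1,\dots,u_{t-1}$ are true. If $Q_t=\forall$, she chooses $z_t^0$ if $a_t^0$ is live, and $z_t^1$ otherwise. By (i), $u_t\in A(a_t^b)$ whenever $a_t^b$ is live.

Suppose that in stage $t$, for the first time, she finds a live target $x$ of an earlier stage. Then $\sigma(x)=t-1$ and $u_{t-1}\in A(x)$. She now \textit{switches}: she spends her $\nu-\sigma(x)$ stage turns from $t$ to $\nu$ on private tokens of $q(x,u_{t-1})$. By (ii), no target other than $x$ is live from this moment on.

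Consider the position after Left's last turn. Right has removed no token that covers a point of Left. Hence the trap is not exposed, and a target is exposed only if it is live. If no target is exposed, Right passes to the end and wins. Otherwise, let $x$ be an exposed target. Left has removed exactly the tokens that cover $x$, so every other point of Left still has a private token.

We claim that for some $u\in A(x)$, Right has removed the literal token of $u$ and $\nu-\sigma(x)$ private tokens of $q(x,u)$. If $\sigma(x)<\nu$, then Right has switched, and by (ii) she did so because of $x$, which gives the claim. If $\sigma(x)=\nu$, then by (ii) she never switched, so she chose all of $u_1,\dots,u_\nu$. For $x=a_\nu^b$ we take $u=u_\nu$. For $x=e_h$ we use the fact that the chosen literals satisfy $C_h$.

Left has removed $\nu\lambda(x)$ shared tokens, so by~\eqref{eq:reply} exactly $w$ tokens still cover $q(x,u)$. Right removes them in her final turns. The only exposed point of Left is then $x$, and $q(x,u)$ has a higher priority.
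\end{proof}

\begin{lemma}\label{lem:false}
If $\Phi$ is false, then Left has a winning strategy.
\end{lemma}
\begin{proof}
We say that Left \textit{attacks} a live point if from now on she removes tokens that cover it, and passes when none is left. An attack on a live target exposes it by the end of the game. A turn of Right \textit{misses} a reply if it does not remove a token that covers this reply.

Suppose that Left attacks a live target $x$. To win, Right needs an exposed reply $q(y,u)$ of higher priority than $x$, so in particular $\lambda(y)\geq\lambda(x)$. All the tokens that Left ever removes cover $x$, and at most $\nu\lambda(x)$ of them cover this reply. By~\eqref{eq:reply}, Right must remove at least
\[
(w+\nu)-(\sigma(y)-1)+\nu(\lambda(y)-\lambda(x))
\]
of its tokens herself. She has $w+\nu$ turns and $\sigma(y)\leq\nu$. Therefore:
\begin{quote}
$(*)$ Right can defeat the attack only if there is a reply $q(y,u)$ with $\lambda(y)=\lambda(x)$ and $\sigma(y)\leq\sigma(x)$ that at most $\sigma(y)-1$ of her turns miss.
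\end{quote}

Until she attacks, Left follows this plan. In stage $t$ she chooses a bit $b_t$, removes $D_t^{b_t}$ before Right's turn, and removes $D_t^{1-b_t}$ after it. The plan keeps $e_1,\dots,e_{\mu+1}$ live, and $a_t^{b_t}$ is live at Right's turn in stage $t$. If Right removes a token that covers the trap while Left is following the plan, then Left attacks the trap at once. She now has enough turns to expose it, and she wins. We may therefore assume that, until Left attacks, Right removes no shared token and no branch token. In particular, the plan is feasible.

A turn of Right is \textit{devoted} to a literal $u$ if it removes the literal token of $u$ or a private token of a reply $q(\cdot,u)$. A turn is devoted to at most one literal. By our assumption, a turn that precedes the attack misses $q(y,u)$ unless it is devoted to $u$. Call Right's turn in stage $t$ \textit{proper} if it is devoted to a literal $u_t\in A(a_t^{b_t})$. As long as all these turns are proper, Left chooses her bits as follows. If $Q_t=\forall$, then $b_t$ is the value that a winning universal strategy for $\Phi$ gives to $z_t$ when $u_1,\dots,u_{t-1}$ are true. If $Q_t=\exists$, then $b_t=0$. There are three cases.

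\textit{Case 1: all the stage turns are proper.} The literals $u_1,\dots,u_\nu$ agree with the universal strategy, so some clause $C_h$ contains none of them. After stage $\nu$ Left attacks $e_h$, which is the only target of height $h$. All $\nu$ stage turns miss every reply $q(e_h,u)$, so Left wins by $(*)$.

\textit{Case 2: the first improper turn is in stage $t$, and it is devoted to a literal of one of $z_1,\dots,z_{t-1}$.} Left continues the plan with arbitrary bits. Two of the $\nu$ stage turns are devoted to literals of the same variable. Hence there is a variable $z_{t'}$ such that no stage turn is devoted to either of its literals. After stage $\nu$ Left attacks the target $e_h$ with $C_h=\{z_{t'}^0,z_{t'}^1\}$, and she wins as in Case 1.

\textit{Case 3: the first improper turn is in stage $t$, and it is not devoted to a literal of any of $z_1,\dots,z_{t-1}$.} Left immediately attacks $a_t^{b_t}$. A reply $q(y,u)$ as in $(*)$ must have $y=a_{t'}^{b_t}$ for some $t'\leq t$, so $u$ is a literal of $z_{t'}$. If $t'=t$, then all of Right's first $t$ turns miss it. If $t'<t$, then all of them except possibly the turn in stage $t'$ miss it. In both cases at least $t'=\sigma(y)$ turns miss it, so Left wins by $(*)$.
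\end{proof}

We can now combine the three steps.

\begin{theorem}\label{thm:hard}
For every fixed $n\geq3$, \textsc{$n$-Party SPE Result} is PSPACE-complete.
\end{theorem}
\begin{proof}
The recursion of Lemma~\ref{lem:rec} has depth at most $m$, and it can be evaluated depth first in polynomial space. By Lemmas~\ref{lem:true} and~\ref{lem:false}, $\Phi$ is true if and only if Right has a winning strategy in the game built from it. Lemma~\ref{lem:embed} completes the reduction.
\end{proof}

A play has only $O(nm)$ decisions. An algorithm that computes the actions of some SPE in polynomial time, for three parties and every schedule, would therefore compute $F(O)$ in polynomial time. No such algorithm exists unless $\mathrm{P}=\mathrm{PSPACE}$.

\subsection{Offers That Require Ratification}
In the reduction, $p^3$ cannot discard a token in order to obtain a point that it covers, because the others would accept the token. This suggests a small change in the protocol. In the \textit{ratified} protocol the proposer is also one of the responders, so she may reject her own offer. Lemma~\ref{lem:rec} holds for this protocol with the same proof.

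Let $V(S)$ be the outcome that is left when the parties $p^{\pi(2)},p^{\pi(3)},\dots,p^{\pi(|S|)}$, in this order, each delete their worst remaining outcome of $S$. This is the strategic result of voting by veto~\cite{moulin83,pavloff22}. We observe that the option of unanimous acceptance does not change it.

\begin{theorem}\label{thm:ratify}
For any number of parties with strict preferences and any schedule, the SPE result of the ratified protocol from $S$ is $V(S)$. The result, and each decision of a SPE, can be computed in $O(nm)$ time.
\end{theorem}
\begin{proof}
We use induction on $s=|S|$; the case $s=1$ is trivial. The first $s-2$ deletions leave two outcomes $x$ and $z$, where the current proposer prefers $x$, so $V(S)=x$. Run these $s-2$ deletions on $S$ and on $S-o$ side by side. The second set always equals the first set minus one outcome: in each step either both lose the same outcome, or the first loses its extra outcome and the second loses another. Hence $V(S-o)\in\{x,z\}$ for every $o$.

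An outcome $o\notin\{x,z\}$ was deleted by a party who prefers both $x$ and $z$ to it, so it is not accepted if offered. Thus every offer leads to $x$ or $z$. The offer $z$ leads to $x$, since $V(S-z)=x$ and the proposer is herself a responder. The result is therefore $x$. A SPE is obtained by offering $z$, and by accepting an offer $o$ exactly when one prefers it to $V(S-o)$. The deletions require one pass over each preference list.
\end{proof}

\section{Conclusion}
We studied negotiation by offers and vetoes under full information, with an arbitrary schedule of proposers. For two parties, reverse concession gives SPE strategies and, over all tie-breakings, every result of a pure SPE. These results can be found in linear time, and under alternation linear time also suffices for playing an entire negotiation. For three or more parties and a schedule that is given as input, determining the SPE result is PSPACE-complete. With strict preferences, it becomes easy again once the proposer may reject her own offer.

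Our reduction uses a schedule in which one party makes a long final run of offers. The complexity for three parties that propose in cyclic order remains open. It would also be interesting to know whether linear total time can be achieved for every two-party schedule.

\begin{thebibliography}{99}

\bibitem{anbarci93}
N.~Anbarci.
\newblock Noncooperative foundations of the area monotonic solution.
\newblock {\em The Quarterly Journal of Economics}, 108(1):245--258, 1993.

\bibitem{anbarci06}
N.~Anbarci.
\newblock Finite alternating-move arbitration schemes and the equal area solution.
\newblock {\em Theory and Decision}, 61(1):21--50, 2006.

\bibitem{barbera22}
S.~Barber\`a and D.~Coelho.
\newblock Compromising on compromise rules.
\newblock {\em The RAND Journal of Economics}, 53(1), 2022.

\bibitem{brams01}
S.~J. Brams and D.~M. Kilgour.
\newblock Fallback bargaining.
\newblock {\em Group Decision and Negotiation}, 10(4):287--316, 2001.

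\bibitem{echenique26}
F.~Echenique and M.~N\'u\~nez.
\newblock Compromise by ``multimatum''.
\newblock arXiv:2601.21275, 2026.

\bibitem{elkind26}
E.~Elkind.
\newblock Subgame-perfect Nash equilibria of plurality voting with abstention: a PSPACE-completeness result for restricted ballots.
\newblock arXiv:2609.24292, 2026.

\bibitem{erlich18}
S.~Erlich, N.~Hazon, and S.~Kraus.
\newblock Negotiation strategies for agents with ordinal preferences.
\newblock In {\em Proceedings of IJCAI}, pages 210--218, 2018. arXiv:1805.00913.

\bibitem{goldberg26}
P.~W. Goldberg, A.~Hollender, and G.~Tyrovolas.
\newblock Equilibria of round-robin: Computational hardness and fairness for few subadditive agents.
\newblock arXiv:2609.18309, 2026.

\bibitem{hazon24}
N.~Hazon, S.~Erlich, A.~Rosenfeld, and S.~Kraus.
\newblock Negotiation strategies for agents with ordinal preferences: Theoretical analysis and human study.
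\newblock {\em Artificial Intelligence}, 327, 2024.

\bibitem{kalinowski13}
T.~Kalinowski, N.~Narodytska, T.~Walsh, and L.~Xia.
\newblock Strategic behavior when allocating indivisible goods sequentially.
\newblock In {\em Proceedings of AAAI}, 2013.

\bibitem{kawase18}
Y.~Kawase, Y.~Yamaguchi, and Y.~Yokoi.
\newblock Subgame perfect equilibria of sequential matching games.
\newblock arXiv:1804.10353, 2018.

\bibitem{kibris07}
{\"O}.~K{\i}br{\i}s and M.~R. Sertel.
\newblock Bargaining over a finite set of alternatives.
\newblock {\em Social Choice and Welfare}, 28:421--437, 2007.

\bibitem{kohler71}
D.~A. Kohler and R.~Chandrasekaran.
\newblock A class of sequential games.
\newblock {\em Operations Research}, 19(2):270--277, 1971.

\bibitem{moulin83}
H.~Moulin.
\newblock {\em The Strategy of Social Choice}.
\newblock North-Holland, 1983.

\bibitem{pavloff22}
U.~Pavloff, T.~Cazenave, and J.~Lang.
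\newblock Sequential elimination voting games.
\newblock arXiv:2210.08844, 2022.

\bibitem{rubinstein82}
A.~Rubinstein.
\newblock Perfect equilibrium in a bargaining model.
\newblock {\em Econometrica}, 50(1):97--109, 1982.

\bibitem{stockmeyer73}
L.~J. Stockmeyer and A.~R. Meyer.
\newblock Word problems requiring exponential time.
\newblock In {\em Proceedings of STOC}, pages 1--9, 1973.

\end{thebibliography}
\end{document}
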